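\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\mcx}{{\mathcal X}}
\newcommand{\mbr}{{\mathbb R}}
\newcommand{\mbe}{{\mathbb E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title[Ridge Regression and the Gaussian Radon Transform]{Ridge Regression and the Gaussian Radon Transform: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Holmes and Sengupta showed that the ridge regression prediction in a reproducing kernel Hilbert space is both a conditional expectation on an abstract Wiener space and a value of the Gaussian Radon transform. We prove their theorem without solving the regression problem. One orthogonal projection supplies a direction, and the derivative of the penalized loss in that direction gives the prediction. The proof uses no representer theorem, no matrix inverse, and no disintegration of Wiener measure.
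\end{abstract}

\maketitle

\section{Introduction}\label{S:Intro}

In supervised learning one observes finitely many input--output pairs
\begin{equation}\label{E:data}
D=\{(p_1,y_1),\ldots,(p_n,y_n)\}\subset\mcx\times\mbr
\end{equation}
and must guess the output at a further point $p$ of the input set $\mcx$. Let $H$ be a real reproducing kernel Hilbert space (RKHS) of functions on $\mcx$, with kernel $K$, and let $\lambda>0$. The guess made by {\em ridge regression} is $\hat f_\lambda(p)$, where $\hat f_\lambda$ minimizes
\begin{equation}\label{E:ridge}
E_\lambda(f)=\sum_{j=1}^n\bigl(y_j-f(p_j)\bigr)^2+\lambda\|f\|^2
\end{equation}
over $f\in H$.

This guess has a probabilistic meaning that goes back to Kimeldorf and Wahba \cite{KW}: it is the conditional mean of a centered Gaussian process with covariance $K$, observed with independent Gaussian errors of variance $\lambda$. The main theorem of Holmes and Sengupta \cite[Theorem 3.2]{HS} realizes the process and the errors on an abstract Wiener space, and identifies $\hat f_\lambda(p)$ both with the conditional mean and with a value of the Gaussian Radon transform. In this note:
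\begin{itemize}
\item We prove that theorem in full, for every data vector $y=(y_1,\ldots,y_n)$. The only property of $\hat f_\lambda$ we use is that one directional derivative of $E_\lambda$ vanishes there.
\item We observe that the proof also covers the direct sum formulation of \cite[Section 3.1]{HS}.
\end{itemize}

\subsection{Earlier Proofs of the Probabilistic Interpretation}

The usual proof computes both sides. The representer theorem reduces \eqref{E:ridge} to a linear system, and solving that system gives
\begin{equation}\label{E:matrix}
\hat f_\lambda(p)=\bigl[K(p_1,p),\ldots,K(p_n,p)\bigr](K_D+\lambda I_n)^{-1}y,
\qquad K_D=[K(p_i,p_j)].
\end{equation}
The formula for conditioning a Gaussian vector then produces the same expression. See \cite{RW, KHSS18} and, for a recent account, \cite{Guo}. Holmes and Sengupta take this route, in their Theorem A.1 and Lemma B.1. They pass to the Gaussian Radon transform through their Proposition 2.1, which rests on the disintegration theorem of Holmes \cite{Hol}.

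Closer to our approach is the monograph of Kanagawa, Hennig, Sejdinovic and Sriperumbudur \cite[Chapters 5 and 6]{KHSS}, which explains the equivalence by orthogonal projection. It first proves the equivalence for exact interpolation. It then shows that regression is an interpolation problem in a second RKHS, whose kernel is $K$ plus the covariance of the noise.

These arguments describe the whole minimizer in order to learn its value at one point. Here that step is replaced by the two identities \eqref{E:v} and \eqref{E:key}, in which the unknown fitted values $\hat f_\lambda(p_j)$ cancel. We need neither \eqref{E:matrix} nor a second RKHS, and we never show that $\hat f_\lambda$ lies in the span of the functions $K(p_j,\cdot)$.

Only this shortcut is offered as a contribution, and its ingredients are known. Conditioning Gaussian variables by projection is classical and is also how \cite[Lemma B.1]{HS} is proved. Reading off the transform of a linear functional as a mean is done, for noiseless data, at the end of \cite[Appendix A]{HS}. Extracting a point value from a variational equation with a suitable test function is the Green's function method. Our test function is, up to scale, the weight function studied in the theory of equivalent kernels for splines and kriging \cite{Ny, FN}.

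Section \ref{S:Background} gives the definitions needed to state the theorem, and Section \ref{S:main} contains the proof. Appendix \ref{S:reps} clarifies a point about null sets.

\section{Background}\label{S:Background}

\subsection{Reproducing kernels and the minimizer}

We write $K_q=K(q,\cdot)\in H$, so that
\[
\la K_q,f\ra=f(q)\qquad\text{for all } f\in H,\ q\in\mcx.
\]
The minimizer $\hat f_\lambda$ exists and is unique by the nearest point theorem, as observed in \cite[Appendix A]{HS}. Indeed, $E_\lambda(f)$ is the squared distance in $H\oplus\mbr^n$ from $(0,y)$ to the point $\bigl(\sqrt\lambda f,(f(p_j))_j\bigr)$, and these points form the graph of a bounded operator, which is a closed subspace.

\subsection{Gaussian measures on affine subspaces}

From now on $H$ is separable and $B$ is its completion with respect to a measurable norm, in the sense of Gross \cite{Gr}. Each element of $B^*$ restricts on $H$ to $\la h,\cdot\ra$ for a unique $h\in H$, and we denote that element by $\tilde h$. The vectors $h$ arising in this way form a dense subspace $H_{B^*}$ of $H$.

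Let $L\subset H$ be a non-empty closed affine subspace, $f_L$ its point of least norm, and $P_L$ the orthogonal projection onto the subspace $L-f_L$. Recall that $f_L$ is orthogonal to this subspace. The {\em Gaussian measure associated to $L$} is the Borel probability measure $\mu_L$ on $B$ defined by
\begin{equation}\label{E:muL}
\int_B e^{i\tilde h}\,d\mu_L=e^{i\la f_L,h\ra-\frac12\|P_Lh\|^2}
\end{equation}
for all $h\in H_{B^*}$. There is exactly one such measure \cite[Theorem 2.1]{HS12}. For $L=H$ it is {\em Wiener measure} $\mu$, and $(H,B,\mu)$ is called an {\em abstract Wiener space}. The symbol $\mbe$ always refers to $\mu$.

By \eqref{E:muL}, under $\mu_L$ the variable $\tilde h$ is Gaussian with mean $\la f_L,h\ra$ and variance $\|P_Lh\|^2$. Hence
\begin{equation}\label{E:bound}
\int_B\tilde h^2\,d\mu_L\le\bigl(1+\|f_L\|^2\bigr)\|h\|^2.
\end{equation}
So for each $L$ the map $h\mapsto\tilde h$ extends to a bounded linear map $H\to L^2(B,\mu_L)$, and \eqref{E:muL} holds for all $h\in H$ by continuity. As in \cite[Section 2.2]{HS}, this extension is what $\tilde h$ means under an integral against $\mu_L$.

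\subsection{The Gaussian Radon transform}

The {\em Gaussian Radon transform} of a function $F$ on $B$ is given by $GF(L)=\int_BF\,d\mu_L$, whenever the integral exists. For $F=\tilde h$ it is the mean displayed in \eqref{E:muL}:
\begin{equation}\label{E:mean}
G\tilde h(L)=\la f_L,h\ra\qquad\text{for all } h\in H.
\end{equation}

\section{Ridge Regression as a Gaussian Radon Transform}\label{S:main}

The output at $q$ is modeled by the random variable $\tilde K_q$, and the error in the $j$-th observation by $\sqrt\lambda\,\tilde e_j$, with $e_j$ as in the following statement.

\begin{theorem}[Holmes and Sengupta]\label{T:main}
Let $(H,B,\mu)$ be an abstract Wiener space in which $H$ is a real RKHS over $\mcx$ with kernel $K$. Fix data $D$ as in \eqref{E:data}, a point $p\in\mcx$, and $\lambda>0$. Let $e_1,\ldots,e_n\in H$ be orthonormal vectors orthogonal to $K_{p_1},\ldots,K_{p_n}$ and to $K_p$, and put
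\[
h_j=K_{p_j}+\sqrt\lambda\,e_j,\qquad
L=\{g\in H:\la h_j,g\ra=y_j\text{ for }1\le j\le n\}.
\]
Then
\begin{equation}\label{E:main}
\mbe\bigl[\tilde K_p\,\big|\,\tilde h_1=y_1,\ldots,\tilde h_n=y_n\bigr]
=\hat f_\lambda(p)=G\tilde K_p(L).
\end{equation}
\end{theorem}

The first equality has the same meaning as in \cite{HS}: if we regard $\hat f_\lambda(p)$ as a function of $y$ and substitute $(\tilde h_1,\ldots,\tilde h_n)$ for $y$, we obtain a version of $\mbe[\tilde K_p\,|\,\sigma(\tilde h_1,\ldots,\tilde h_n)]$. The points $p_j$ may repeat, and the functions $K_{p_j}$ may be linearly dependent.

\begin{proof}
Project $K_p$ onto the span of $h_1,\ldots,h_n$:
\begin{equation}\label{E:proj}
K_p=\sum_j a_jh_j+r,\qquad r\perp h_1,\ldots,h_n.
\end{equation}
The coefficients $a_j$ do not depend on $y$. We show that all three members of \eqref{E:main} equal $\sum_ja_jy_j$.

\smallskip
{\em The ridge prediction.} Let $v=K_p-\sum_ja_jK_{p_j}$. Then $r=v-\sqrt\lambda\sum_ia_ie_i$. Since the $e_i$ are orthonormal and orthogonal to $v$ and to each $K_{p_j}$,
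\begin{equation}\label{E:v}
0=\la r,h_j\ra=v(p_j)-\lambda a_j.
\end{equation}
Write $f=\hat f_\lambda$. The polynomial $t\mapsto E_\lambda(f+tv)$ has a minimum at $t=0$, so its derivative vanishes there:
\begin{equation}\label{E:key}
\begin{split}
0&=\sum_j\bigl(f(p_j)-y_j\bigr)v(p_j)+\lambda\la f,v\ra\\
&=\lambda\sum_ja_j\bigl(f(p_j)-y_j\bigr)+\lambda\Bigl(f(p)-\sum_ja_jf(p_j)\Bigr)
=\lambda\Bigl(f(p)-\sum_ja_jy_j\Bigr).
\end{split}
\end{equation}

{\em The conditional expectation.} By \eqref{E:muL} for Wiener measure, and the orthogonality in \eqref{E:proj},
\[
\mbe\, e^{it\tilde r+i\sum_js_j\tilde h_j}
=e^{-\frac12t^2\|r\|^2}\,e^{-\frac12\|\sum_js_jh_j\|^2}
\qquad\text{for all } t,s_1,\ldots,s_n\in\mbr.
\]
Thus $\tilde r$ is centered and independent of $(\tilde h_1,\ldots,\tilde h_n)$. The conditional expectation of $\tilde K_p=\sum_ja_j\tilde h_j+\tilde r$ is therefore $\sum_ja_j\tilde h_j$.

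\smallskip
{\em The transform.} The closed affine subspace $L$ is non-empty, as it contains $\lambda^{-1/2}\sum_jy_je_j$. Since $r\in\{h_1,\ldots,h_n\}^\perp=L-f_L$, we have $\la f_L,r\ra=0$. By \eqref{E:mean} and \eqref{E:proj},
\[
G\tilde K_p(L)=\la f_L,K_p\ra=\sum_ja_j\la f_L,h_j\ra=\sum_ja_jy_j.\qedhere
\]
\end{proof}

\subsection{Direct sums and the spline setting}

In \cite[Section 3.1]{HS} the abstract Wiener space is built over an orthogonal sum $H\oplus H'$ and the vectors $e_j$ are taken in $H'$, so that one choice serves for all $p$. The proof above applies unchanged. The projection \eqref{E:proj} and the subspace $L$ are now formed in $H\oplus H'$, while $v$ still belongs to $H$ and so is an admissible direction in \eqref{E:key}.

The noiseless statement \cite[Theorem 3.1]{HS} is a special case of \eqref{E:mean}. If the set $L=\{f\in H:f(p_j)=y_j\text{ for all }j\}$ is non-empty, then the interpolant of least norm is $f_L$ by definition, and $G\tilde K_p(L)=f_L(p)$.

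\appendix

\section{Choice of representatives}\label{S:reps}

In \eqref{E:main} the symbol $\tilde K_p$ denotes an element of $L^2(B,\mu)$ on the left and an element of $L^2(B,\mu_L)$ on the right. The proof did not require us to compare the two. The following routine lemma shows that one Borel function can be used on both sides, for all data at once.

\begin{lemma}\label{L:rep}
For each $h\in H$ there is a Borel function on $B$ that represents $\tilde h$ in $L^2(B,\mu_L)$ for every non-empty closed affine subspace $L\subset H$, including $L=H$.
\end{lemma}

\begin{proof}
Choose $g_k\in H_{B^*}$ with $\sum_k\|g_k-h\|^2<\infty$. Let $F(x)=\lim_k\tilde g_k(x)$ where this limit exists in $\mbr$, and $F(x)=0$ elsewhere. For each $L$, the bound \eqref{E:bound} gives $\int_B\sum_k(\tilde g_k-\tilde h)^2\,d\mu_L<\infty$. Hence $\tilde g_k\to\tilde h$, and so $F=\tilde h$, almost everywhere with respect to $\mu_L$.
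\end{proof}

The class of $\tilde K_p$ in $L^2(B,\mu)$ alone would not determine $G\tilde K_p(L)$ for fixed data. Indeed, in the setting of Theorem \ref{T:main}, with $\tilde h_1$ represented as in Lemma \ref{L:rep}, the event $\{\tilde h_1=y_1\}$ has $\mu$-measure $0$ and $\mu_L$-measure $1$.

\end{document}
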